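# Asymptotic Normality and Efficient Inferences for Varying-Coefficient Models with Arbitrary Bounded Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns inference in generalized varying-coefficient models when the design is only assumed to be bounded. Cai, Fan and Li (2000) proved asymptotic normality of local likelihood and one-step estimators for random designs with a positive continuous density and nonsingular local information. We remove these design conditions by adding a second-order correction to the one-step working responses. The responses are assumed independent given the design, with a smooth link, a known variance function and bounded third moments. The coefficients lie in a known Hölder ball of smoothness $s>d/4$, where $d$ is the dimension of the index. Every weighted sum of the corrected responses then obeys a Berry–Esseen bound governed by its largest normalized weight, and local linear weights give back the classical limit law. For exponential families, optimized weights give equal-tailed confidence intervals of asymptotically minimax length, including the constant, whenever the maximal leverage tends to zero. This holds almost surely for every bounded stationary design. Poisson examples show that both conclusions can fail for $s\le d/4$, and that the remainder in our linear expansion has the optimal order.

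**Key Words:** Berry–Esseen bound; Degenerate design; Generalized linear models; Minimax confidence interval; Modulus of continuity; One-step procedure.

## 1 Introduction

The sampling theory of varying-coefficient models (Hastie and Tibshirani 1993) rests on two kinds of assumptions: the coefficient functions are smooth, and the design is regular. The first makes smoothing possible. The second is beyond the control of the analyst in most observational studies, and our aim is to do without it.

For an index $\mathbf U_i$ of dimension $d$ and a covariate $\mathbf X_i$ of dimension $p$, the model is

$$E(Y_i\mid \mathbf U_i,\mathbf X_i)=m(\eta_i),\qquad \eta_i=\eta_i(\mathbf a)=\mathbf X_i^T\mathbf a(\mathbf U_i),\tag{1.1}$$

where $m$ is a known inverse link. Cai, Fan and Li (2000) studied the local linear maximum likelihood estimator (MLE) for $d=1$. Their Theorem 1 gives its asymptotic normality at a point $u_0$. Their Theorem 2 extends this to a one-step estimator started close enough to the truth. They assume i.i.d. observations, a continuous $\mathbf a''$ and a concave log-likelihood. In addition, the density $f_U$ of the index must be continuous and positive at $u_0$, and the local information matrix $\Gamma(u)$ must be continuous and nonsingular there.

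The last two requirements exclude many natural designs. An index may be discrete, or concentrated along roads or rivers. A treatment may become rare near the age of interest. If the covariates are signals sampled ever more finely in time, then $\mathbf X$ is a function of $U$, and $\Gamma(u)$ has rank at most one. When $\Gamma(u_0)$ is singular, the local linear MLE can even be inconsistent for all bandwidths with $h\to0$ and $nh\to\infty$; see §3.2.

Later work has added simultaneous bands (Zhang and Peng 2010), several indices (Lee, Mammen and Park 2012) and many covariates (Lam and Fan 2008; Li, Ke and Zhang 2015), under regularity conditions on the design. For the identity link, particular degenerate designs were treated by Gaïffas (2005) and Phillips, Li and Gao (2017).

The closest results for arbitrary designs are those of Donoho (1994) and Armstrong and Kolesár (2018), who give an exact theory for linear functionals over a convex set of Gaussian means. Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) obtain bounds within constant factors for exponential families, for functionals that are linear in the mean parameter. With a nonlinear link, the set of means in (1.1) is generally not convex, and $\mathbf a(\mathbf u_0)$ is not linear in them. Hirshberg and Wager (2018) point out this obstacle in single-index models. They use a first-order linearization, for i.i.d. data and an initial estimator with error $o(n^{-1/4})$. Grama and Nussbaum (1998) reduce exponential family regression to a Gaussian experiment for equispaced points, $p=d=1$ and smoothness above $1/2$.

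We show that (1.1) can be linearized for every bounded design as soon as the Hölder smoothness exceeds $d/4$. This has three consequences. First, asymptotic normality holds, with a finite-sample error bound, whenever no single weight dominates. No design density, nonsingular information, concave likelihood or assumed initial estimator is needed. Second, for exponential families, the two-point lower bound gives the minimax length of a confidence interval up to a constant factor for every bounded design. The factor tends to one as the maximal leverage tends to zero. Third, the threshold $d/4$ is sharp for normality and for the exact constant. To our knowledge these results are new for both logistic and Poisson regression, the sharpness being proved for the latter.

Our estimator is a modification of the one-step estimator, not the local MLE itself. The dimensions $p$ and $d$ are fixed, and the Hölder ball and the variance function are known. The responses must be independent given the design, which excludes lagged responses as covariates. The constants have not been optimized, and we make no claim about small-sample performance.

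In §2 we construct the estimator and give its sampling properties, standard errors and efficiency. In §3 we recover the classical limit law, discuss degenerate designs and establish sharpness. Conditions and proofs are collected in the Appendix.

## 2 Modeling Procedures

The points $(\mathbf U_i,\mathbf X_i)\in[0,1]^d\times[-1,1]^p$, $i\le n$, are treated as fixed. For random designs the statements of this section are conditional on the design.

Put $r=\lceil s\rceil-1$. Let $\mathcal H$ consist of the functions $\mathbf a$ whose components have all partial derivatives of orders $0,\dots,r$ bounded by $L$, and those of order $r$ Hölder continuous with exponent $s-r$ and constant $L$. Then $|\eta_i|\le B=pL$. Write $\operatorname{Var}(Y_i)=V(\eta_i)$ and $\rho=(m')^2/V$. Except in Theorem 4(b), we assume $s>d/4$, and we put

$$\gamma=\frac{4s-d}{4s+d}\in(0,1).$$

Constants $C,C_0,\dots$ depend only on $d,p,s,L,m,V$ and the bound on the third moments. In §2.5 they may also depend on the exponential family and the confidence level. They never depend on $n$ or on the design.

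### 2.1 Local blocks and initial estimator

Let $\mathbf Z_i\in\mathbb R^q$, where $q=p\binom{r+d}{d}$, list the products of the components of $\mathbf X_i$ with the monomials in $\mathbf U_i$ of degree at most $r$. Cut $[0,1]^d$ into $J^d$ congruent cubic cells. By Taylor's theorem, each cell has a vector $\boldsymbol\beta$ with

$$|\eta_i-\mathbf Z_i^T\boldsymbol\beta|\le CJ^{-s}\quad\text{for all }\mathbf U_i\text{ in the cell}.\tag{2.1}$$

The vector $\boldsymbol\beta$ need not be identifiable. Nevertheless, a suitable part of the observations predicts all the others.

Let $G$ be a set of at least $qk$ indices. Among its vectors $\mathbf Z_i$, choose a basis of their span with the largest volume. Add arbitrary indices until $q$ have been chosen, and remove them. Do this $k$ times, and call the removed set $F$ a *$k$-spanner* of $G$. By Cramer's rule, every remaining vector is a combination of each of the $k$ bases with coefficients in $[-1,1]$. Applying the Cauchy–Schwarz inequality and averaging over the bases gives

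$$(\mathbf Z_i^T\mathbf v)^2\le\frac qk\sum_{j\in F}(\mathbf Z_j^T\mathbf v)^2,\qquad i\in G\setminus F,\quad \mathbf v\in\mathbb R^q.\tag{2.2}$$

These bases are the barycentric spanners of Awerbuch and Kleinberg (2008). Koutis and Xu (2016) remove graph spanners repeatedly for a similar purpose.

Extend $m$ linearly outside $[-B,B]$, so that $m'$ is continuous and bounded away from zero and infinity. For $G$ contained in one cell, solve

$$\sum_{j\in F}\mathbf Z_j\{Y_j-m(\mathbf Z_j^T\widehat{\boldsymbol\beta})\}=0.\tag{2.3}$$

The *initial estimator* of $\eta_i$, for $i\in G\setminus F$, is $\mathbf Z_i^T\widehat{\boldsymbol\beta}$ truncated to $[-B,B]$. It always exists and is unique, by Lemma 1 in the Appendix.

We also need the *$k$-blocking* of a set of $N\ge6qk$ indices. Take $J=\lfloor\{N/(6qk)\}^{1/d}\rfloor$. Within each cell, form as many disjoint blocks of size $3qk$ as possible. At most $3qkJ^d\le N/2$ indices are left over. Split each block $G$ into a $k$-spanner $G_1$ of $G$, a $k$-spanner $G_2$ of $G\setminus G_1$, and the rest $G_3$. The sets $G_3$ together contain at least $N/6$ indices, and $J^{-s}\le C(k/N)^{s/d}$.

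### 2.2 Corrected one-step responses

The construction proceeds in rounds. A round starts with a set $I$ of $N$ indices, initially the whole sample. Put $k_0=\lceil N^{2s/(2s+d)}\rceil$ and $k_1=\lceil N^\gamma\rceil$. Fix a constant $N_0$ such that $36q\max(k_0,k_1)\le N$ for all $N\ge N_0$. If $N<N_0$, set $\widetilde Y_i=0$ for $i\in I$ and stop. Otherwise carry out three steps.

*Step 1.* Form the $k_0$-blocking of $I$, and let $I'$ be the union of its sets $G_3$. In each block use (2.3) with $F=G_1$ to obtain initial estimators $\widehat\eta_i$. For $i\in I'$ put

$$W_i=\widehat\eta_i+\frac{Y_i-m(\widehat\eta_i)}{m'(\widehat\eta_i)}.$$

*Step 2.* Form the $k_1$-blocking of $I'$, and let $I''$ be the union of its sets $G_3$. In each new block, and for $l=1,2$, regress $W_j$ on $\mathbf Z_j$ over $j\in G_l$ by least squares. Let $A_{il}$ be the resulting prediction at $i\in G_3$.

*Step 3.* For $i\in I''$ define

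$$\widetilde Y_i=W_i-c_i\{(W_i-\widehat\eta_i)^2-(W_i-A_{i1})(W_i-A_{i2})\},\qquad c_i=\frac{m''(\widehat\eta_i)}{2m'(\widehat\eta_i)}.\tag{2.4}$$

The next round starts with $I\setminus I''$. Since $|I''|\ge N/36$, there are $O(\log n)$ rounds. All index sets depend on the design alone.

The $W_i$ are the usual working responses, and a weighted local linear fit to them is a Fisher scoring step. The extra term in (2.4) removes their quadratic bias. Such corrections, and the exponent $d/4$, come from the estimation of integral functionals (Bickel and Ritov 1988; Birgé and Massart 1995; Robins, Li, Tchetgen and van der Vaart 2008). The use of two independent undersmoothed fits follows Newey and Robins (2018). The spanners and rounds make the correction work for all designs and all weights.

### 2.3 Sampling properties

If $\eta_i$ were available as the initial value, the working response would be $\eta_i+e_i$, where $e_i=\{Y_i-m(\eta_i)\}/m'(\eta_i)$. These ideal responses follow a linear varying-coefficient model with independent errors of variance $1/\rho(\eta_i)$. For a nonzero $\mathbf w\in\mathbb R^n$, put

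$$\lambda=\|\mathbf w\|_\infty/\|\mathbf w\|_2,\qquad \sigma_{\mathbf w}^2=\sum_i w_i^2/\rho(\eta_i).$$

**Theorem 1.** Let $s>d/4$ and let Conditions (1)–(3) of the Appendix hold. For every $n$, every design and every nonrandom $\mathbf w\neq0$,

$$E\Big|\sum_iw_i(\widetilde Y_i-\eta_i-e_i)\Big|\le C\|\mathbf w\|_2\,\lambda^\gamma\tag{2.5}$$

and

$$\sup_t\Big|P\Big\{\sum_iw_i(\widetilde Y_i-\eta_i)\le t\sigma_{\mathbf w}\Big\}-\Phi(t)\Big|\le C\lambda^{\gamma/2}.\tag{2.6}$$

Thus a linear smoother applied to the $\widetilde Y_i$ is approximately normal, with the bias and variance it would have in the linear model. The only requirement is $\lambda\to0$, the classical condition for a least squares contrast (Huber 1973). Some of the $\eta_i$ may admit no consistent estimator at all. The exponent in (2.5) is optimal by Theorem 4. We do not claim this for (2.6).

### 2.4 Standard errors

Standard errors and efficient weights both involve the unknown $\rho(\eta_i)$. We estimate it from a small reserved set.

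Fix $\tau\in(0,1]$, and take $J=\lceil\tau^{-1/s}\rceil$ and $k=\lceil\tau^{-6}\rceil$. In each of the $J^d$ cells reserve a $k$-spanner, or all the indices if there are fewer than $qk$. Let $S$ be the reserved set. For $i\notin S$, let $\bar\eta_i$ be the initial estimator from (2.3), rounded towards zero to a multiple of $\tau$. Compute $\widetilde Y_i$, $i\notin S$, by applying §2.2 to the unreserved observations only. For $i\in S$ put $\bar\eta_i=\widetilde Y_i=0$. Define

$$\bar\rho_i=\rho(\bar\eta_i),\qquad\widehat\sigma^2=\sum_iw_i^2/\bar\rho_i.$$

**Theorem 2.** Under the conditions of Theorem 1, $|S|\le C\tau^{-10}$, and there is a constant $C_0$ such that the event

$$\mathcal E=\{|\bar\eta_i-\eta_i|\le C_0\tau\text{ for all }i\notin S\}$$

has probability at least $1-C\tau^2$. Let $\mathbf w$ be any function of the reserved responses $Y_S$. On $\mathcal E\cap\{\mathbf w\ne0\}$,

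$$\sup_t\Big|P\Big\{\sum_iw_i(\widetilde Y_i-\eta_i)\le t\widehat\sigma\ \Big|\ Y_S\Big\}-\Phi(t)\Big|\le C(\lambda^{\gamma/2}+\tau+\lambda\tau^{-10}).\tag{2.7}$$

### 2.5 Efficient confidence intervals

Suppose now that the responses follow a known exponential family. Let $\mathcal A\subseteq\mathcal H$ be nonempty, convex and closed in the $C^r$ norm, and hence compact. Such a set can impose constant coefficients, unequal degrees of smoothness or monotonicity. Let $\theta$ be a linear functional continuous in that norm, such as $a_j(\mathbf u_0)$ or one of its derivatives of order at most $r$.

Fix $\alpha\in(0,1/2)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$. Following Huber (1968), define the minimax half-length $\ell^*$ as the infimum of those $\ell$ for which some estimator $T$ satisfies

$$P_{\mathbf a}\{T-\theta(\mathbf a)>\ell\}\le\alpha,\qquad P_{\mathbf a}\{T-\theta(\mathbf a)<-\ell\}\le\alpha\qquad\text{for all }\mathbf a\in\mathcal A.$$

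For a pair $(\mathbf a^-,\mathbf a^+)$ write $\Delta_i=\eta_i(\mathbf a^+)-\eta_i(\mathbf a^-)$. The two-point benchmark is

$$\omega=\tfrac12\max\Big\{\theta(\mathbf a^+)-\theta(\mathbf a^-):\ \mathbf a^\pm\in\mathcal A,\ \sum_i\rho\{\eta_i(\mathbf a^-)\}\Delta_i^2\le4z_\alpha^2\Big\}.\tag{2.8}$$

The *maximal leverage* of the design is

$$\kappa=\max\Big\{\max_i|\eta_i(\mathbf a)|:\ \mathbf a\in\mathcal H,\ \sum_i\eta_i(\mathbf a)^2\le1\Big\}.$$

If all $\mathbf X_i$ vanish we put $\kappa=1/n$, so that always $0<\kappa\le1$.

We choose the weights by the duality argument of Donoho (1994), applied to the localized class

$$\widehat{\mathcal A}=\{\mathbf a\in\mathcal A:|\eta_i(\mathbf a)-\bar\eta_i|\le C_0\tau\text{ for all }i\notin S\}.$$

For a given $z>0$, solve the convex program

$$2\widehat\omega=\max\Big\{\theta(\mathbf a^+)-\theta(\mathbf a^-):\ \mathbf a^\pm\in\widehat{\mathcal A},\ \tfrac12\sum_i\bar\rho_i\Delta_i^2\le2z^2\Big\}.\tag{2.9}$$

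Let $\widehat{\mathbf a}^\pm$ be a solution, with differences $\widehat\Delta_i$ and midpoint $\mathbf a^\circ$. Let $\nu\ge0$ be a Lagrange multiplier for the quadratic constraint. Put

$$w_i=\nu\bar\rho_i\widehat\Delta_i,\qquad\widehat\theta=\theta(\mathbf a^\circ)+\sum_iw_i\{\widetilde Y_i-\eta_i(\mathbf a^\circ)\}.\tag{2.10}$$

If $\widehat{\mathcal A}$ is empty, set $\widehat\theta$, $\widehat\omega$ and $\mathbf w$ to zero.

**Theorem 3.** Let $s>d/4$, let Conditions (1)–(4) hold, and put $\gamma_0=\min(\gamma/2,1/11)$. The constants below do not depend on $\mathcal A$ or $\theta$.

(a) For every $n$ and every design,

$$C^{-1}\omega\le\ell^*\le C\omega\qquad\text{and}\qquad|\ell^*-\omega|\le C\kappa^{\gamma_0}\omega.$$

(b) There are constants $C_1$ and $\kappa_0>0$ with the following property. If $\kappa\le\kappa_0$, $\tau=\kappa^{1/11}$ and $z=z_\alpha+C_1\kappa^{\gamma_0}$, then $\widehat\omega\le(1+C\kappa^{\gamma_0})\omega$ and, for each choice of sign,

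$$\sup_{\mathbf a\in\mathcal A}P_{\mathbf a}\big[\pm\{\widehat\theta-\theta(\mathbf a)\}>\widehat\omega\big]\le\alpha.$$

Moreover, either $\mathbf w=0$, or $\lambda\le C\kappa$ and the right side of (2.7) is at most $C\kappa^{\gamma_0}$.

When $\kappa\to0$, the interval $\widehat\theta\pm\widehat\omega$ is therefore asymptotically minimax among all procedures. These include local likelihood with any kernel, degree and bandwidth.

## 3 Examples and Applications

### 3.1 Regular designs

Let $d=1$ and let the observations be i.i.d. In this subsection $\mathbf X$ may be unbounded. Put $\Gamma(u)=E\{\rho(\eta)\mathbf X\mathbf X^T\mid U=u\}$. For a bounded density $K$ with bounded support, let $\mu_j=\int v^jK(v)\,dv$. Let $\Omega$ and $\Omega^*$ be the integrals of $(1,v)^T(1,v)$ against $K$ and $K^2$.

Retain the observations with $U_i$ in a small fixed neighborhood of $u_0$ and $\|\mathbf X_i\|_\infty\le M_n$. After rescaling, apply §2.4 to them with $s=2$ and $\tau=(nh)^{-1/22}$. With $v_i=(U_i-u_0)/h$, regress $\widetilde Y_i$ on $\mathbf T_i=(1,v_i)^T\otimes\mathbf X_i$ using the weights $\bar\rho_iK(v_i)$. The resulting coefficient $\widehat{\mathbf b}$ estimates $\mathbf b=(\mathbf a(u_0)^T,h\mathbf a'(u_0)^T)^T$.

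**Corollary 1.** Assume that Conditions (2) and (3) hold on every bounded range of $\eta$, and that $\mathbf a''$ is continuous near $u_0$. Let $f_U$ and $\Gamma$ be continuous at $u_0$, with $f_U(u_0)\Gamma(u_0)$ positive definite. Let $\rho(\eta)\|\mathbf X\|^2$ be uniformly integrable given $U=u$, for $u$ near $u_0$. If $h\to0$, $nh\to\infty$ and $M_n\to\infty$ slowly enough, then

$$\sqrt{nh}\Big[\widehat{\mathbf b}-\mathbf b-\frac{h^2}2\Big\{\Omega^{-1}\binom{\mu_2}{\mu_3}\Big\}\otimes\mathbf a''(u_0)+o_P(h^2)\Big]\xrightarrow{\mathcal D}N(0,\Sigma),\tag{3.1}$$

where $\Sigma=\Omega^{-1}\Omega^*\Omega^{-1}\otimes\{f_U(u_0)\Gamma(u_0)\}^{-1}$.

This is the limit law in Theorems 1 and 2 of Cai, Fan and Li (2000), so the correction costs nothing asymptotically in regular designs. For canonical links, their moment conditions imply the uniform integrability.

### 3.2 Degenerate designs

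**Corollary 2.** Let $(\mathbf U_i,\mathbf X_i)$ be any strictly stationary sequence in $[0,1]^d\times[-1,1]^p$. Then $\kappa\to0$ almost surely. Hence, if the conditions of Theorem 3 hold given the design, then almost surely its interval is valid for all large $n$ and $\widehat\omega\le\{1+o(1)\}\ell^*$.

This covers discrete and singular index distributions, and information matrices of any rank. It does not assert that $\ell^*\to0$, since a design may leave $\theta$ unidentified.

**Example 1.** Local linear weights cannot be used in general. Let $d=1$, $s=2$, $u_0=1/2$, $\mathcal A=\mathcal H$ and $\theta(\mathbf a)=a_2(u_0)$. At each point $u=j/N$, $0\le j\le N$, take two observations, with covariates $(1,0)^T$ and $(1,(u-u_0)^2)^T$.

Consider Gaussian responses with the identity link, $a_1(u)=c(u-u_0)^2$ for a small $c>0$, and $a_2=0$. Use the Epanechnikov kernel. By symmetry the odd regressors drop out of the local linear fit. The mean of the local MLE of $a_2(u_0)$ is thus the slope in the weighted regression of $cv_i^2$ on $(1,\iota_iv_i^2)$, where $\iota_i$ indicates the second observation of a pair. If $h\to0$ and $nh\to\infty$, this slope tends to

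$$2c(\mu_4-\mu_2^2)/(2\mu_4-\mu_2^2)>0.$$

Being normally distributed, the estimator is inconsistent.

On the other hand, let $f=a_2^+-a_2^-$ for a pair admissible in (2.8). Subtracting the two predictors at each point gives $\sum_u(u-u_0)^4f(u)^2\le C$. The average of $f$ over $|u-u_0|\le h$ with weights $(u-u_0)^4$ is therefore $O\{(nh^5)^{-1/2}\}$. By symmetry it equals $f(u_0)+O(h^2)$. Taking $h=n^{-1/9}$ gives $\omega\le Cn^{-2/9}$. A bump in $a_2$ of width $h$ and height a small multiple of $h^2$ gives the reverse bound. Also $\kappa\to0$, by the criterion in the proof of Corollary 2. So $\ell^*\asymp n^{-2/9}$ for Gaussian, logistic and Poisson regression, and (2.10) attains the exact constant.

### 3.3 Poisson regression

The next result shows that no other procedure can improve the remainder or the smoothness threshold.

**Theorem 4.** Let the responses be Poisson with the logarithmic link, and let $w_i=1/n$.

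(a) Let $s>d/4$ and $p=1$. There is a sequence of designs with $n\to\infty$ along which every statistic $T$ satisfies

$$\sup_{\mathbf a\in\mathcal H}E_{\mathbf a}\Big|T-\sum_iw_i(\eta_i+e_i)\Big|\ge C^{-1}\|\mathbf w\|_2\,\lambda^\gamma.$$

(b) Let $0<s\le d/4$, $p=2$, $\theta(\mathbf a)=a_1(\mathbf 0)$ and $\mathcal A=\{\mathbf a\in\mathcal H:a_1\text{ is constant}\}$. There is a sequence of designs with $\kappa\to0$ and $\liminf\ell^*/\omega>1$. Along it, no statistic $T$ makes $(T-\sum_iw_i\eta_i)/\sigma_{\mathbf w}$ asymptotically standard normal uniformly over $\mathcal A$. If $s<d/4$, there are also designs with $\kappa\to0$ and $\liminf\ell^*/\omega>1$ for $\mathcal A=\mathcal H$.

Part (a) uses the random-sign construction familiar from quadratic functionals. In part (b), rapid oscillation of $a_2$ partly imitates a shift in $a_1$. This is the second-order nuisance score effect known from stratified models (Waterman and Lindsay 1996).

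## Appendix: Proofs

Write $\varepsilon_i=Y_i-m(\eta_i)$.

**Conditions:**

(1) $\mathbf U_i\in[0,1]^d$, $\mathbf X_i\in[-1,1]^p$ and $\mathbf a\in\mathcal H$, with $s$ and $L$ known.

(2) On $[-B,B]$, $m$ is three times continuously differentiable and $m'>0$.

(3) Given the design, the $\varepsilon_i$ are independent, with mean zero, variance $V(\eta_i)$ and $E|\varepsilon_i|^3\le M$. The function $V$ is known, positive and Lipschitz on $[-B,B]$.

(4) $Y_i$ has density $\exp\{y\vartheta_i-\psi(\vartheta_i)\}$ with respect to a known measure. The set $m([-B,B])$ lies in the image under $\psi'$ of the interior of the natural parameter space.

**Lemma 1.** Let $G$ lie in a cell of side $1/J$, and let $F$ be a $k$-spanner of $G$. Under Conditions (1)–(3), the initial estimators are well defined and

$$\max_{i\in G\setminus F}|\widehat\eta_i-\eta_i|\le C(J^{-s}+k^{-1/2}\chi),\qquad\text{where }\chi\ge0\text{ and }E\chi^3\le C.$$

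**Proof.** Equation (2.3) is the first-order condition for minimizing a strongly convex function of the fitted vector $(\mathbf Z_j^T\widehat{\boldsymbol\beta})_{j\in F}$. That vector therefore exists and is unique. By (2.2) it determines the predictions on $G\setminus F$.

Take $\boldsymbol\beta$ from (2.1) and put $g_j=\mathbf Z_j^T(\widehat{\boldsymbol\beta}-\boldsymbol\beta)$, $j\in F$. Let $\chi$ be the length of the projection of $(\varepsilon_j)_{j\in F}$ on the space of fitted vectors. Since $m'$ is bounded below, (2.3) gives

$$C^{-1}\|\mathbf g\|_2^2\le\sum_{j\in F}g_j\{Y_j-m(\mathbf Z_j^T\boldsymbol\beta)\}\le\|\mathbf g\|_2(\chi+Ck^{1/2}J^{-s}).$$

Now apply (2.2) and (2.1), noting that truncation cannot increase the error. The projection has at most $q$ orthonormal coordinates. Each has a bounded third absolute moment by Rosenthal's inequality. □

**Proof of Theorem 1:** Put $R_i=\widetilde Y_i-\eta_i-e_i$. We first show that in a round of size $N\ge N_0$,

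$$E\Big|\sum_{i\in I''}w_iR_i\Big|\le CN^{-\gamma/2}\Big(\sum_{i\in I''}w_i^2\Big)^{1/2}.\tag{A.1}$$

Let $\mathcal F$ be generated by the responses used in (2.3) in Step 1. The errors indexed by $I'$ are independent of $\mathcal F$. For $j\in I'$ put $\delta_j=\eta_j-\widehat\eta_j$, so that $|\delta_j|\le2B$. Lemma 1 gives $E|\delta_j|^3\le CN^{-3s/(2s+d)}$. Since $4s>d$,

$$\frac{3s}{2s+d}\ge\frac{4s}{4s+d}=\frac{1+\gamma}2\ge\gamma,\qquad\frac{2s}{2s+d}\ge\gamma.$$

Consequently

$$E|\delta_j|^3\le CN^{-(1+\gamma)/2},\qquad E\delta_j^2\le CN^{-\gamma}.\tag{A.2}$$

By Taylor's theorem, $W_j=\eta_j+b_j+\xi_j$, where $\xi_j=\varepsilon_j/m'(\widehat\eta_j)$ and $b_j$ is $\mathcal F$-measurable, with $|b_j-c_j\delta_j^2|\le C|\delta_j|^3$. Put $D_j=\delta_j+b_j$. Then

$$|b_j|\le C\delta_j^2,\qquad|D_j|\le C|\delta_j|,\qquad|b_j-c_jD_j^2|\le C|\delta_j|^3.\tag{A.3}$$

Consider a block of Step 2 and $i\in G_3$. We have $A_{il}=\sum_{j\in G_l}\pi_{ij}W_j$, where $\pi_{ij}=\mathbf Z_j^T\mathbf v$ and $\mathbf v=(\sum_{j\in G_l}\mathbf Z_j\mathbf Z_j^T)^{+}\mathbf Z_i$, using the Moore–Penrose inverse. By (2.2), $\mathbf Z_i$ lies in the span of these $\mathbf Z_j$. Hence $\sum_j\pi_{ij}\mathbf Z_j=\mathbf Z_i$ and $\mathbf Z_i^T\mathbf v=\sum_j\pi_{ij}^2$. Applying (2.2) to this $\mathbf v$ yields

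$$\sum_{j\in G_l}\pi_{ij}^2\le q/k_1,\qquad\sum_{j\in G_l}|\pi_{ij}|\le q.$$

Write $W_i-A_{il}=\xi_i-t_{il}-\zeta_{il}$, where

$$t_{il}=\sum_{j\in G_l}\pi_{ij}(\eta_j+b_j)-\eta_i-b_i,\qquad\zeta_{il}=\sum_{j\in G_l}\pi_{ij}\xi_j.$$

The polynomial in (2.1) cancels from $t_{il}$, so that

$$|t_{il}|\le C\Big\{(k_1/N)^{s/d}+\delta_i^2+\sum_j|\pi_{ij}|\delta_j^2\Big\}.$$

Now $(k_1/N)^{2s/d}\le CN^{-(1+\gamma)/2}$ and $\delta_j^4\le2B|\delta_j|^3$. Minkowski's inequality and (A.2) give the first of the bounds

$$Et_{il}^2\le CN^{-(1+\gamma)/2},\qquad E(\zeta_{il}^2\mid\mathcal F)\le C/k_1.\tag{A.4}$$

The second follows from the independence of the errors.

Substituting into (2.4), and using $W_i-\widehat\eta_i=D_i+\xi_i$, we find that the terms in $\xi_i^2$ cancel. What remains is $R_i=R_{i1}+R_{i2}+R_{i3}$, with

$$\begin{aligned}
R_{i1}&=b_i-c_iD_i^2+c_it_{i1}t_{i2},\\
R_{i2}&=\xi_i-e_i-c_i\xi_i(2D_i+t_{i1}+t_{i2}+\zeta_{i1}+\zeta_{i2}),\\
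R_{i3}&=c_i(t_{i1}\zeta_{i2}+t_{i2}\zeta_{i1}+\zeta_{i1}\zeta_{i2}).
\end{aligned}$$

By (A.2)–(A.4), $E|R_{i1}|\le CN^{-(1+\gamma)/2}$. Since $\sum_{I''}|w_i|\le N^{1/2}(\sum_{I''}w_i^2)^{1/2}$, these terms satisfy the bound (A.1).

Each $R_{i2}$ is $\varepsilon_i$ times a function of the responses outside $I''$. These terms are therefore centered and uncorrelated. Since $|\xi_i-e_i|\le C|\varepsilon_i\delta_i|$, (A.2)–(A.4) give $ER_{i2}^2\le CN^{-\gamma}$. So they too satisfy the bound (A.1).

Given $\mathcal F$, the variables $\zeta_{i1}$ and $\zeta_{i2}$ are independent and centered. Thus the $R_{i3}$ are conditionally centered, and conditionally independent across the blocks of Step 2. By (A.4), $ER_{i3}^2\le Ck_1^{-2}$. The Cauchy–Schwarz inequality within each block gives

$$E\Big(\sum_{i\in I''}w_iR_{i3}\Big)^2\le\sum_G\Big(\sum_{i\in G_3}w_i^2\Big)\sum_{i\in G_3}ER_{i3}^2\le\frac C{k_1}\sum_{i\in I''}w_i^2.$$

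This proves (A.1).

Now let $\|\mathbf w\|_2=1$. The right side of (A.1) is at most $CN^{-\gamma/2}\min(1,\lambda N^{1/2})$. The size of each round is at most $35/36$ of the preceding one. The rounds with $N\ge\lambda^{-2}$ therefore contribute at most $C\lambda^\gamma$ in total. Those with $N<\lambda^{-2}$ contribute at most $C\lambda(\lambda^{-2})^{(1-\gamma)/2}=C\lambda^\gamma$. The final indices, fewer than $N_0$ in number, contribute at most $C\lambda$. The triangle inequality gives (2.5); no independence between rounds is needed.

Finally, $\sigma_{\mathbf w}$ is bounded away from zero. By the Berry–Esseen theorem, $\sum_iw_ie_i/\sigma_{\mathbf w}$ is within Kolmogorov distance $C\sum_i|w_i|^3\le C\lambda$ of $N(0,1)$. By (2.5), the remainder exceeds $\lambda^{\gamma/2}$ in absolute value with probability at most $C\lambda^{\gamma/2}$. This proves (2.6). □

**Proof of Theorem 2:** Since $d/s<4$, there are at most $C\tau^{-4}$ cells, and so $|S|\le C\tau^{-10}$. In each cell, $P(k^{-1/2}\chi>\tau)\le C\tau^6$. Lemma 1 and a union bound give the assertion about $\mathcal E$.

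Condition on $Y_S$ and let $\|\mathbf w\|_2=1$. We may assume $|S|\lambda\le1/2$, since otherwise (2.7) is trivial. The unreserved weights then have norm at least $1/2$, and Theorem 1 applies to them with error $C\lambda^{\gamma/2}$. The reserved terms shift the sum by at most $B|S|\lambda$. On $\mathcal E$,

$$\Big|\widehat\sigma^2-\sum_{i\notin S}w_i^2/\rho(\eta_i)\Big|\le C(\tau+|S|\lambda^2),$$

and both variances are bounded away from zero and infinity. These changes of location and scale alter the normal distribution function by at most $C(\tau+|S|\lambda)$. □

**Proof of Theorem 3:** The set $\mathcal H$ is convex and symmetric. For $\mathbf a^\pm\in\mathcal H$ it therefore contains $(\mathbf a^+-\mathbf a^-)/\max(2,\|\boldsymbol\Delta\|_2)$, and hence

$$\|\boldsymbol\Delta\|_\infty\le\kappa\max(2,\|\boldsymbol\Delta\|_2).\tag{A.5}$$

*The bias.* Suppose $\widehat{\mathcal A}$ is nonempty. Program (2.9) has a solution by compactness. It has a multiplier because $\mathbf a^+=\mathbf a^-$ is strictly feasible. The $\bar\eta_i$ take finitely many values, so both choices are measurable.

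The solution maximizes $\theta(\mathbf a^+)-\theta(\mathbf a^-)-\frac\nu2\sum_i\bar\rho_i\Delta_i^2$ over $\widehat{\mathcal A}^2$. Put $\Psi(\mathbf a)=\sum_iw_i\eta_i(\mathbf a)-\theta(\mathbf a)$. Taking directional derivatives in each argument shows that

$$\Psi(\widehat{\mathbf a}^+)\le\Psi(\mathbf a)\le\Psi(\widehat{\mathbf a}^-),\qquad\mathbf a\in\widehat{\mathcal A}.$$

Complementary slackness gives $\sum_iw_i\widehat\Delta_i=4\nu z^2$ and $\widehat\sigma=2\nu z$. The two extreme values of $\Psi$ thus differ by $2(\widehat\omega-z\widehat\sigma)$, and $\Psi(\mathbf a^\circ)$ is their average. For $\mathbf a\in\widehat{\mathcal A}$ it follows that

$$\Big|\widehat\theta-\theta(\mathbf a)-\sum_iw_i\{\widetilde Y_i-\eta_i(\mathbf a)\}\Big|=|\Psi(\mathbf a)-\Psi(\mathbf a^\circ)|\le\widehat\omega-z\widehat\sigma.\tag{A.6}$$

*Part (b).* First let $z$ be any number in $[z_\alpha,z_\alpha+1]$. If $\mathbf w\ne0$, the quadratic constraint is active. Then $\|\widehat{\boldsymbol\Delta}\|_2$ is bounded away from zero and infinity, and (A.5) gives $\lambda\le C\kappa$. The right side of (2.7) is then at most $C\kappa^{\gamma_0}$.

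On $\mathcal E$ the true function belongs to $\widehat{\mathcal A}$. If $\mathbf w=0$, (A.6) shows that the interval covers it. Otherwise we combine (A.6) with Theorem 2. Each one-sided error probability is thus at most $1-\Phi(z)+C\kappa^{\gamma_0}$. Choose $C_1$ large enough to make this at most $\alpha$, and then $\kappa_0$ so that $C_1\kappa_0^{\gamma_0}\le1$.

By the definition of $\widehat{\mathcal A}$ and (A.5),

$$\sum_i\rho\{\eta_i(\widehat{\mathbf a}^-)\}\widehat\Delta_i^2\le4z^2(1+C\tau)+C|S|\kappa^2\le4z_\alpha^2(1+C\kappa^{\gamma_0})^2.$$

Move $\widehat{\mathbf a}^+$ towards $\widehat{\mathbf a}^-$, dividing their difference by $1+C\kappa^{\gamma_0}$. The new pair is admissible in (2.8), so $\widehat\omega\le(1+C\kappa^{\gamma_0})\omega$. This proves (b). It also shows that $\ell^*\le(1+C\kappa^{\gamma_0})\omega$ when $\kappa\le\kappa_0$.

*An upper bound for arbitrary $\kappa$.* Use (2.9) and (2.10) with no reserved set, $\widehat{\mathcal A}=\mathcal A$, $z=z_\alpha$ and $\bar\rho_i=\max_{[-B,B]}\rho$. The weights are nonrandom, $\widehat\omega\le\omega$, and (A.6) remains true. In particular $z_\alpha\widehat\sigma\le\omega$, so $\|\mathbf w\|_2\le C\omega$. By (2.5), $E|\widehat\theta-\theta(\mathbf a)|\le C\omega$. Markov's inequality gives $\ell^*\le C\omega$.

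*Lower bounds.* Suppose that two hypotheses have values of $\theta$ differing by $2\ell$, and that every test between them has error probabilities with sum above $2\alpha$. Then $\ell^*\ge\ell$, since otherwise comparing an estimator with the midpoint would give a better test. This also applies to mixtures over functions with a common value of $\theta$.

Let $\mathbf a^\pm$ attain (2.8). For $0<t\le1$, test $\mathbf a^-$ against $\mathbf a^-+t(\mathbf a^+-\mathbf a^-)$. The values of $\theta$ differ by $2t\omega$. Put

$$\mathcal I=t^2\sum_i\rho\{\eta_i(\mathbf a^-)\}\Delta_i^2\le4t^2z_\alpha^2.$$

The Kullback–Leibler divergence is at most $C\mathcal I$. By Pinsker's inequality, there is a constant $\mathcal I_0>0$ such that the error sum exceeds $2\alpha$ whenever $\mathcal I\le\mathcal I_0$. A small constant $t$ gives $\ell^*\ge\omega/C$.

Now suppose that $\mathcal I>\mathcal I_0$ and $\kappa$ is small. As a function of $\eta$, the natural parameter has the Lipschitz derivative $m'/V$. By (A.5), its increments between the hypotheses are $g_i=t\Delta_i(m'/V)\{\eta_i(\mathbf a^-)\}\{1+O(\kappa)\}$. The log-likelihood ratio is

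$$\sum_i\{g_iY_i-\psi(\vartheta_i+g_i)+\psi(\vartheta_i)\}.$$

Under the two hypotheses it has means $\mp\mathcal I/2+O(\kappa)$ and variance $\mathcal I+O(\kappa)$. The third absolute central moments of its terms add up to $O(\kappa)$. By the Neyman–Pearson lemma and the Berry–Esseen theorem, the smallest error sum is

$$2\Phi(-\mathcal I^{1/2}/2)+O(\kappa)\ge2\Phi(-tz_\alpha)-C\kappa.$$

This exceeds $2\alpha$ for $t=1-C_2\kappa$ with $C_2$ large. Whichever case $\mathcal I$ falls in, we obtain $\ell^*\ge(1-C_2\kappa)\omega$ for small $\kappa$. When $\kappa$ is bounded away from zero, the second assertion of (a) follows from the first. □

**Proof of Corollary 1:** The rescaled retained sample satisfies Condition (1) with $L$ proportional to $M_n$. Let $M_n$ grow so slowly that it, and all the constants depending on it, are at most $(nh)^{o(1)}$. For any bounded measurable $\phi$ with bounded support, summing over the retained sample,

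$$\frac1{nh}\sum_i\bar\rho_i\phi(v_i)\mathbf X_i\mathbf X_i^T\xrightarrow{P}f_U(u_0)\Gamma(u_0)\int\phi.\tag{A.7}$$

Indeed, with $\rho(\eta_i)$ in place of $\bar\rho_i$, the mean converges by continuity and uniform integrability. The variance is at most $(nh)^{-1+o(1)}$. By Theorem 2, the replacement changes the sum by $(nh)^{o(1)}O_P\{\tau+\tau^{-10}/(nh)\}=o_P(1)$.

For $\mathbf c\ne0$ we have $\mathbf c^T\widehat{\mathbf b}=\sum_iw_i\widetilde Y_i$, where

$$w_i=\mathbf c^T\Big\{\sum_j\bar\rho_jK(v_j)\mathbf T_j\mathbf T_j^T\Big\}^{-1}\mathbf T_i\,\bar\rho_iK(v_i).$$

By (A.7), with probability tending to one the inverse exists and $\lambda\le(nh)^{-1/2+o(1)}$. Also $nh\widehat\sigma^2\to\mathbf c^T\Sigma\mathbf c$ in probability. Uniformly over the window,

$$\eta_i=\mathbf T_i^T\mathbf b+\tfrac12h^2v_i^2\,\mathbf X_i^T\{\mathbf a''(u_0)+o(1)\}.$$

A further use of (A.7) shows that $\sum_iw_i\eta_i$ is $\mathbf c^T$ times the centering in (3.1), up to $o_P(h^2)$. The right side of (2.7) tends to zero in probability. The Cramér–Wold device completes the proof. □

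**Proof of Corollary 2:** The functions $(\mathbf u,\mathbf x)\mapsto\mathbf x^T\mathbf a(\mathbf u)$, $\mathbf a\in\mathcal H$, are uniformly equicontinuous. Given $t>0$, choose $\delta>0$ such that they vary by at most $t$ over distance $\delta$. If every design point has more than $t^{-2}$ design points within distance $\delta$, then $|\eta_i|>2t$ forces $\sum_j\eta_j^2>1$. In that case $\kappa\le2t$.

Partition the design space into finitely many Borel sets of diameter at most $\delta$. By the Poincaré recurrence theorem, almost surely each set that is visited at all is visited infinitely often. The criterion therefore holds for all large $n$. Let $t\to0$ along a sequence, and apply Theorem 3. □

**Proof of Theorem 4:** Use as sites the centers $\mathbf u_j$ of the $N=J^d$ cells, and let $J\to\infty$. Let $\varphi$ be a smooth function supported inside $(-1/2,1/2)^d$, with $0\le\varphi\le1$ and $\varphi(\mathbf 0)=1$. The function $\sum_jy_j\varphi\{J(\mathbf u-\mathbf u_j)\}$ takes the value $y_j$ at $\mathbf u_j$ and is bounded by $\max|y_j|$. Its derivatives up to order $r$ and their Hölder constant are at most $CJ^s\max|y_j|$. Below, the $\varsigma_j$ are independent symmetric random signs.

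(a) Take $X_i=1$ and $k=\lceil J^{2s-d/2}\rceil$ observations at each site. Put $t=cJ^{-s}$ with $c$ small. Then

$$t^2\asymp n^{-4s/(4s+d)}=\|\mathbf w\|_2\lambda^\gamma.$$

Let $a_\varsigma\in\mathcal H$ take the values $\log(1+t\varsigma_j)$ at the sites. The chi-squared divergence of the resulting mixture from the law at $a=0$ is

$$\cosh(kt^2)^N-1\le\exp(2c^4)-1.$$

For small $c$, every test between them has error sum at least $1/2$.

Write $H(a)=n^{-1}\sum_i\{\eta_i(a)+Y_ie^{-\eta_i(a)}-1\}$ for the quantity to be approximated. Under $a_\varsigma$, the difference $H(a_\varsigma)-H(0)$ has mean

$$N^{-1}\sum_j\{\log(1+t\varsigma_j)-t\varsigma_j\}\le-t^2/3$$

and variance $O(t^2/n)=o(t^4)$. Suppose that $E_a|T-H(a)|\le t^2/100$ for all $a\in\mathcal H$. The test that rejects when $|T-H(0)|>t^2/10$ would then have error sum at most $1/5+o(1)$. This is impossible for large $J$.

(b) Take two observations at each site, with covariates $(1,1)^T$ and $(1,-1)^T$, so that $n=2N$. The criterion in the preceding proof gives $\kappa\to0$. On $\mathcal A$ we have $n^{-1}\sum_i\eta_i=\theta(\mathbf a)$ and $n^{-1}\sum_i1/\rho(\eta_i)\le\sigma^2$, where $\sigma^2=e^L\cosh L$. By the Cauchy–Schwarz inequality,

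$$\omega\le z_\alpha\sigma n^{-1/2},\qquad\sigma_{\mathbf w}\le\sigma n^{-1/2}.$$

A uniformly asymptotically normal statistic would give $\ell^*\le\{z_\alpha\sigma+o(1)\}n^{-1/2}$. For the first two assertions it thus suffices to show that $\liminf n^{1/2}\ell^*>z_\alpha\sigma$.

Test the constants $(a_1,a_2)=(\theta_0,b_0)\in(-L,L)^2$ against the mixture

$$a_1=\theta_0-xN^{-1/2},\qquad a_2(\mathbf u_j)=b_0+yN^{-1/2}+\varsigma_j(2v)^{1/2}N^{-1/4},$$

where only the last term is interpolated by bumps. Since $s\le d/4$, these functions lie in $\mathcal A$ for all large $J$, provided $v>0$ is below a constant not depending on $(\theta_0,b_0,x,y)$.

At one site, let $Y_\pm$ be the responses, $m_\pm=e^{\theta_0\pm b_0}$ their null means, and $\varepsilon_\pm=Y_\pm-m_\pm$. Poisson variables have all exponential moments, so the likelihood ratio of the site has a Taylor expansion in $L^2$. Averaging over the sign removes the term of order $N^{-1/4}$. What remains is $1+N^{-1/2}\Lambda+o_{L^2}(N^{-1/2})$, with

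$$\Lambda=(v-x)(\varepsilon_++\varepsilon_-)+y(\varepsilon_+-\varepsilon_-)+vQ,\qquad Q=(\varepsilon_+-\varepsilon_-)^2-Y_+-Y_-.$$

The variable $Q$ is centered and uncorrelated with $\varepsilon_\pm$, and $EQ^2=2(m_++m_-)^2$. Choosing $y$ to minimize $E\Lambda^2$ gives

$$E\Lambda^2=\frac{2e^{\theta_0}}{\cosh b_0}(x-v)^2+2v^2(m_++m_-)^2.$$

Take $x=\sqrt2z_\alpha\sigma+v/2$. At $(\theta_0,b_0)=(-L,L)$ the right side equals

$$4z_\alpha^2-2\sqrt2z_\alpha v/\sigma+O(v^2).$$

Fix $v$ so small that this is below $4z_\alpha^2$. By continuity, the strict inequality persists at some interior point $(\theta_0,b_0)$, which we also fix.

The sites are i.i.d. under both hypotheses, and the $L^2$ expansion implies differentiability in quadratic mean. The log-likelihood ratio is therefore asymptotically $N(\mp E\Lambda^2/2,E\Lambda^2)$, by Lemma 25.14 of van der Vaart (1998) and Le Cam's third lemma. The smallest error sum tends to $2\Phi\{-(E\Lambda^2)^{1/2}/2\}>2\alpha$. Hence, for large $J$,

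$$n^{1/2}\ell^*\ge x/\sqrt2>z_\alpha\sigma.$$

Finally let $s<d/4$ and $\mathcal A=\mathcal H$. Divide all sites by $\log N$, and replace the first covariate by $\iota=N^{-1/2}\log\log N$. We still have $\kappa\to0$. Since $a_1$ varies by $O\{(\log N)^{-\min(s,1)}\}$ between the origin and the sites,

$$n^{-1}\sum_i\eta_i=\iota\,\theta(\mathbf a)+o(n^{-1/2})$$

uniformly over $\mathcal H$. It follows that $\iota\omega\le\{z_\alpha\sigma+o(1)\}n^{-1/2}$, now with $\sigma^2=\cosh L$.

Repeat the testing argument with $\theta_0=0$, with $b_0$ near $L$, and with $a_1=-x/(\iota N^{1/2})$ under the alternative. These functions eventually lie in $\mathcal H$, because $a_1\to0$ and $(J\log N)^sJ^{-d/4}\to0$. We obtain $\iota n^{1/2}\ell^*\ge x/\sqrt2>z_\alpha\sigma$ for large $J$, as required. □
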